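# A Short Proof of the Causal Hierarchy for Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Agent Causal Hierarchy theorem (Anonymous, 2026) says that an agent's probabilities at one layer of Pearl's hierarchy almost never determine its rankings of actions at the next. It also says that a fixed counterfactual ranking, such as that of harm, is rarely determined when there are many actions. The original proof computes the exact range of each counterfactual score. We give a shorter, self-contained proof that needs neither these ranges nor response types. The observational part is a unit-by-unit comparison. Both counterfactual parts follow from one resampling lemma, applied to two linear perturbations of a constant. The argument also removes hypotheses. Interventional rankings are undetermined at every agent, with or without full support, and the two cases of the many-actions result follow from a single inequality that holds for any number of actions.

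## 1 Introduction

Two physicians can read the same trial, want the same thing for their patients, and still disagree about a past decision. The trial tells them how many patients a drug would cure. It does not tell them which patients, and a judgement about a particular case may depend on exactly that.

Anonymous (2026), henceforth CHA, showed that room for such disagreement is the rule among agents who rank actions by expected utility in a causal model. Their theorem is a version for preferences of the Causal Hierarchy Theorem (Bareinboim et al., 2022; Ibeling & Icard, 2021). It needs its own proof, because probabilities can vary without changing any ranking.

How much must we know about an undetermined probability to see that a ranking is undetermined too? CHA find its exact range and then study when two ranges cross. This paper shows that one simple fact is enough:

*Among the units that did not take an action, the chances of success under that action can be reassigned freely, provided their average in each context is kept.*

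Starting from equal chances, we tilt them. With few actions, we tilt until two actions tie. With many actions, each score moves through an interval, and there is no room in $[0,1]$ to keep all these intervals apart. The complete proof is in Appendices C and D and uses only elementary probability.

## 2 Models, Agents, and Collapse

This section recalls the framework of CHA. The precise assumptions are in Appendix B.

### 2.1 Causality

A recursive structural causal model $M$ (Pearl, 2009) computes each variable in $\boldsymbol V$ from earlier variables and latent noise. We collect all the noise in one variable $U$ and call its values *units*. A unit $u$ has *natural* values $\boldsymbol V(u)$, and values $\boldsymbol V_{\boldsymbol z}(u)$ under an intervention $\mathrm{do}(\boldsymbol z)$. The variables include contexts $\boldsymbol C$, an action $X$ and an outcome $Y$. A unit *took* $x$ if $X(u)=x$, in which case $Y_x(u)=Y(u)$. This property is called consistency.

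We write $M\sim_{\rm obs}M'$ if the two models give $\boldsymbol V$ the same law. We write $M\sim_{\rm int}M'$ if they give $\boldsymbol V_{\boldsymbol z}$ the same law for every intervention, including the empty one.

### 2.2 Agents and their rankings

An agent is a model together with a non-constant $\{0,1\}$-valued utility of $Y$. The utility is fixed throughout. Let $G$ be the set of outcomes of utility one, the *successes*. An event $\beta$ about the natural values, with $P(\beta)>0$, defines a *proposition*

$$\varphi_\beta(x)=P(Y_x\in G\mid\beta),$$

and the agent ranks the actions by these scores, with ties allowed.

The proposition is *interventional* if $\beta$ only fixes some context variables, possibly none. It is *counterfactual* if $\beta$ is not determined by the context. Harm is the case $\beta=\{\boldsymbol C=\boldsymbol c,\,X=x_0,\,Y\notin G\}$.

### 2.3 Collapse

**Definition 1** (Collapse; CHA, Defs. 7 and 8). An interventional (resp. counterfactual) proposition *collapses* at $M$ if every $M'\sim_{\rm obs}M$ (resp. $M'\sim_{\rm int}M$) gives it the same ranking as $M$. Interventional (resp. counterfactual) *preferences collapse* at $M$ if every proposition of that kind does.

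CHA also admit counterfactual propositions with additional interventions. One non-collapsing proposition refutes the collapse of preferences, so our conclusions about preferences hold for their larger class too.

## 3 Agent Causal Hierarchy

We first state the result informally. Thms. 2 and 3 in Appendix B are the precise versions.

**Theorem 1** (Agent Causal Hierarchy). *Interventional preferences never collapse. For each number of actions, counterfactual preferences collapse only on a null set of experimental beliefs. If the actions' success probabilities are drawn independently, the chance that a given counterfactual proposition collapses tends to zero with the number of actions, provided its conditioning event leaves out a fixed share of its context.*

In words, observations never settle what an agent would choose, and experiments almost never settle all of its judgements in hindsight. The next example contains the idea of the second claim.

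**Example 1.** Half of the patients take a drug and half a placebo, and half of each group recover. In a trial, the drug cures 60%. It would therefore cure 70% of the placebo group.

One agent believes that this rate is 70% both for those who recovered on the placebo and for those who did not. A second agent believes that the two rates are 100% and 40%. The averages agree, so no experiment separates the agents. Now ask about a patient who recovered on the placebo. The first agent strictly prefers the placebo, and the second is indifferent. □

The last claim of Thm. 1 comes from an inequality. Let $\theta_x$ be the experimental success probability of $x$ in a context $\boldsymbol c$, and let $\beta$ be an event within that context. Under full support, collapse of $\varphi_\beta$ forces

$$\big(1-P(\beta\mid\boldsymbol c)\big)\sum_x\min\{\theta_x,1-\theta_x\}\le\frac52. \tag{1}$$

**Example 2.** Suppose that $\beta$ covers at most half of its context. Each action with $\theta_x\in[\frac14,\frac34]$ contributes at least $\frac18$ to the left side of (1). Any 21 such actions leave the ranking undetermined, however often each is taken. □

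## 4 Discussion

**Hierarchy theorems.** Bareinboim et al. (2022) and Ibeling & Icard (2021) separate the layers at the level of probabilities, the latter using probabilities of causation as witnesses. Bellot et al. (2025) bound what behaviour reveals about an agent's preferences and its beliefs about harm. The theorem proved here is due to CHA, whose proof is the only earlier one we know. Our lemma rests on their observation that responses to an untaken action can be exchanged between units without affecting any experiment. Appendix A lists what else we keep from their argument.

**Partial identification.** The observational part uses the worst-case completions of Manski (1990). It is a unit-level form of the familiar fact that his bounds on a binary treatment effect have width one and contain zero. Tian & Pearl (2000) gave sharp bounds on binary probabilities of causation. For multi-valued treatments, Shu & Li (2026) and Deja (2026) prove attainability by allocating potential outcomes among the observed groups and completing the model with independent draws. Our lemma is close to these constructions. They match treatment and outcome margins, whereas here every intervention on contexts and mediators must also be matched. Adding a mean-zero term to an independent coupling in order to keep its margins is a classical device (Sarmanov, 1966).

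**Scope.** We prove all of CHA's main theorem, and their stability theorem follows by taking complements. We do not reprove their separate dichotomy theorem or their corollaries on policies. As in CHA, the competing models need not respect a known causal graph.

## 5 Conclusion

The Agent Causal Hierarchy theorem does not depend on knowing how far a counterfactual score can move. It is enough to move one score as far as a tie, or to move many scores a little. One resampling construction does both.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

# A Relationship to the Original Proof

The formal content of CHA's main theorem is their Thms. 3 and 5. The table compares the two proofs, with CHA's numbering in the middle column.

| Step | CHA | This paper |
|---|---|---|
| Observational layer | Four expectations, then a boundary argument | A unit-by-unit comparison, with no exceptional set |
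| Equivalent models | Response types, re-pairing, sharp ranges attained action by action, and a collapse criterion (Lems. 1, 2, 4) | One resampling of the noise |
| Counterfactual layer | Range endpoints, in two cases | One tilt, stopped at a tie |
| Genericity | The polytope of theories and fill-in models (Con. 2) | Mixing with pure noise |
| Many actions | Two regimes, with endpoint estimates and a pigeonhole argument in the second | Non-overlapping intervals in $[0,1]$ have total length at most one |

Besides the idea of exchanging responses, we keep from CHA the two observational models, the two witness events in Appendix D.2, the use of linear functions to contain the exceptional set, and the count $N_k$ in Appendix D.3. None of their results is assumed.

# B Formal Setting and Statements

## B.1 Setting

The two assumptions below are CHA's Assumps. 2 and 3.

**Assumption 1** (Setting). In every model, $\boldsymbol V=\boldsymbol C\cup\{X\}\cup\boldsymbol D$ has finite domains, $Y\in\boldsymbol D$, and $X$ has $k\ge2$ values. The action causes no context variable, and no member of $\boldsymbol D$ causes the action or a context variable. The set $\boldsymbol C$ may be empty, and confounding is unrestricted.

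If a temporal order within $\boldsymbol C$ and within $\boldsymbol D$ is also prescribed, all our constructions respect it.

**Notation.** A model has *full support* if the law of $\boldsymbol V$ does. For such a model and a value $\boldsymbol c$ of $\boldsymbol C$, put

$$Q=P(\,\cdot\mid\boldsymbol C=\boldsymbol c),\qquad \theta_x=Q(Y_x\in G),\qquad t_x=Q(Y_x\in G\mid X\ne x).$$

By consistency,

$$\theta_x=Q(X=x,\,Y\in G)+Q(X\ne x)\,t_x .$$

As $t_x$ runs over $[0,1]$, the right side runs over the *Manski interval* of $x$. So $\theta_x$ is strictly inside this interval exactly when $0<t_x<1$.

**Encoding.** The *Layer-2 theory* of a model is the vector of all probabilities $P(\boldsymbol V_{\boldsymbol z}=\boldsymbol v)$. The set $T$ of these vectors carries the Euclidean topology and the Lebesgue measure of its affine hull.

**Assumption 2** (Product measure). For each $k$, a full-support observational law $P^{(k)}$ and a context $\boldsymbol c$ are given. Under $\mu_k$ the $\theta_x$ are independent, and each has a density on its Manski interval. There are $\varepsilon,\rho>0$ such that $\mu_k(\varepsilon\le\theta_x\le1-\varepsilon)\ge\rho$ for all $k$ and $x$.

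We count a vector $(\theta_x)$ as a point of collapse if collapse occurs at *some* model with these success probabilities and observational law $P^{(k)}$. This is the largest possible reading of the event, and we bound its probability by enclosing it in explicit Borel sets. See also Rem. 1.

## B.2 Layer-level statement

**Theorem 2** (Agent Causal Hierarchy, formal). *Under Assump. 1, the following hold for every $k\ge2$.*

*(a) No interventional proposition collapses at any model. The set of observational laws at which interventional preferences collapse is therefore empty.*

*(b) If $M$ has full support and, in some context, some $\theta_x$ is strictly inside its Manski interval, then counterfactual preferences do not collapse at $M$.*

*(c) The Layer-2 theories at which counterfactual preferences collapse lie in a closed, nowhere dense, null subset of $T$. Under Assump. 2, their collapse also has $\mu_k$-probability zero.*

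## B.3 Statement for a fixed proposition

**Theorem 3** (Many actions). *Let Assump. 1 hold.*

*(a) Let $M$ have full support, and let $\beta\subseteq\{\boldsymbol C=\boldsymbol c\}$ be any nonempty event about $\boldsymbol V$. If all $M'\sim_{\rm int}M$ give $\varphi_\beta$ the same ranking, then (1) holds.*

*(b) Under Assump. 2, let $\beta^{(k)}$ be such events, with $\limsup_k P^{(k)}(\beta^{(k)}\mid\boldsymbol c)<1$. Then $\mu_k(\varphi_{\beta^{(k)}}\text{ collapses})\to0$.*

## B.4 Recovering the original statements

Thm. 2 contains CHA's Thm. 3, whose part (a) assumes full support.

Their Thm. 5 has the conclusion of our Thm. 3(b), for events that are unions of $(X,Y)$-cells in the context $\boldsymbol c$. It assumes that $\max_xP^{(k)}(X=x\mid\boldsymbol c)\to0$, together with one of two conditions:

- $\beta^{(k)}\subseteq\{X=x_0\}$, in which case $P^{(k)}(\beta^{(k)}\mid\boldsymbol c)\to0$;
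- $P^{(k)}(\beta^{(k)}\mid\boldsymbol c)\in[p_0,1-p_0]$ for a fixed $p_0>0$.

Either condition gives the hypothesis of Thm. 3(b).

# C Observational Data and Interventional Preferences

*Proof of Thm. 2(a). Strategy.* Any action can be made weakly best for every unit without changing what is observed.

Fix $M$ and outcomes $y^+\in G$, $y^-\notin G$. For an action $a$, let $M^a$ assign to each variable $V\ne Y$ its natural value $V(U)$ in $M$, and set

$$Y\leftarrow\begin{cases}Y(U)&\text{if }X=X(U),\\ y^+&\text{if }X=a\ne X(U),\\ y^-&\text{otherwise.}\end{cases}$$

Then $M^a$ satisfies Assump. 1 and has the same natural values as $M$, so $M^a\sim_{\rm obs}M$.

Let $b\ne a$. In $M^a$, every unit succeeds under $a$ and fails under $b$, unless it took $a$ and failed or took $b$ and succeeded. On those exceptional units the two actions tie. The same holds in $M^b$ with $a$ and $b$ exchanged, and no unit is exceptional for both models.

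Hence, for any proposition $\varphi$, the gap $\varphi(a)-\varphi(b)$ in $M^a$ and the gap $\varphi(b)-\varphi(a)$ in $M^b$ are nonnegative and sum to at least one. The two models therefore rank $a$ and $b$ differently, and one of them disagrees with $M$. □

# D Experimental Data and Counterfactual Preferences

## D.1 Resampling

**Lemma 1** (Resampling). *Let $M$ have full support and fix $\boldsymbol c$. For each action $x$, let $g_x$ be a $[0,1]$-valued function of the natural values with*

$$\mathbb E_Q[\,g_x(\boldsymbol V)\mid X\ne x\,]=t_x .$$

*Then there is one model $M'\sim_{\rm int}M$ such that $P_{M'}(Y_x\in G\mid\boldsymbol V=\boldsymbol v)=g_x(\boldsymbol v)$ for every $x$ and every $\boldsymbol v$ with context $\boldsymbol c$ and action other than $x$.*

*Proof. Strategy.* A unit forced to take $x$ borrows the noise of a donor. We choose a successful donor with probability $g_x$. Donors have the same law as units, so no experiment detects the change.

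*Donors.* Let $H_x=\{u:\boldsymbol C(u)=\boldsymbol c,\ X(u)\ne x\}$. Given $U$, draw a donor $U^x$ for each $x$, independently, as follows. If $U\notin H_x$, put $U^x=U$. If $U\in H_x$, draw $U^x$ from

$$\begin{cases}P(\,\cdot\mid H_x,\ Y_x\in G)&\text{with probability }g_x(\boldsymbol V(U)),\\ P(\,\cdot\mid H_x,\ Y_x\notin G)&\text{otherwise.}\end{cases}$$

Given $U\in H_x$, the first option has overall probability $t_x=P(Y_x\in G\mid H_x)$. So an option that conditions on a null event is never used, and the mixture of the two options is $P(\,\cdot\mid H_x)$. Thus $U^x$ has the same law as $U$. Note also that every donor has the same natural context as $U$, and that the donor for the action $X(U)$ is $U$ itself.

*The model.* Let $M'$ have noise $(U,(U^x)_x)$ and run the mechanisms of $M$ on $U$, with one change: when $(\boldsymbol C,X)$ has the value $(\boldsymbol c,x)$, the mechanisms of $\boldsymbol D$ read $U^x$ in place of $U$. This model satisfies Assump. 1. We claim that its values under $\mathrm{do}(\boldsymbol z)$ are

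$$\boldsymbol V'_{\boldsymbol z}=\begin{cases}\boldsymbol V_{\boldsymbol z}(U^x)&\text{if }\boldsymbol z\text{ sets }X=x\text{ and does not contradict }\boldsymbol c,\\ \boldsymbol V_{\boldsymbol z}(U)&\text{if }\boldsymbol z\text{ leaves }X\text{ unset or contradicts }\boldsymbol c.\end{cases}\tag{2}$$

If $\boldsymbol C(U)\ne\boldsymbol c$, all donors equal $U$, and (2) holds. If $\boldsymbol z$ contradicts $\boldsymbol c$, no donor is read, and (2) holds again. Otherwise $U$ and its donors all keep the context $\boldsymbol c$ under $\mathrm{do}(\boldsymbol z)$, because contexts are set only to values they already have and later variables do not affect them. If $X$ is unset, it then keeps the value $X(U)$, whose donor is $U$. If $X$ is set to $x$, then $\boldsymbol D$ is computed from $\boldsymbol c$, $\boldsymbol z$ and $U^x$, exactly as in $\boldsymbol V_{\boldsymbol z}(U^x)$. This proves (2).

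Which line of (2) applies depends only on $\boldsymbol z$, and $U^x$ has the law of $U$. Hence $M'\sim_{\rm int}M$. Finally, (2) gives $\boldsymbol V'=\boldsymbol V(U)$ and $Y'_x=Y_x(U^x)$. For $U\in H_x$, the latter is a success exactly when the first option was used. □

## D.2 Proof of the layer-level theorem

*Proof of Thm. 2(b). Strategy.* As in Ex. 1, move successes from one observed group to another until a tie appears.

Let $0<t_x<1$, choose $x_0\ne x$, and put

$$S=\{\boldsymbol C=\boldsymbol c,\,X=x_0,\,Y\in G\},\qquad F=\{\boldsymbol C=\boldsymbol c,\,X=x_0,\,Y\notin G\}.$$

By full support, $\varphi_S$ and $\varphi_F$ are counterfactual propositions. By consistency, $\varphi_S(x_0)=1$ and $\varphi_F(x_0)=0$ in every equivalent model. Apply Lem. 1 with $g_a\equiv t_a$ for $a\neq x$ and

$$g_x=t_x+\kappa\left(\frac{\mathbb 1_S}{Q(S)}-\frac{\mathbb 1_F}{Q(F)}\right).$$

This has the required mean because $S,F\subseteq\{X\ne x\}$. The scores $\varphi_S(x)$ and $\varphi_F(x)$ are the values of $g_x$ on $S$ and on $F$.

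At $\kappa=0$ both scores equal $t_x\in(0,1)$, so $x$ ties with $x_0$ in neither ranking. Increase $\kappa$ until $g_x$ first reaches $1$ on $S$ or $0$ on $F$. Now $x$ ties with $x_0$ in one of the rankings. These two models are equivalent to $M$ and have different counterfactual preferences. □

*Proof of Thm. 2(c). Strategy.* Collapse forces one of finitely many probabilities to vanish, and a little noise makes all of them positive.

Fix $\boldsymbol c$ and $x$. Consider the probabilities $P(\boldsymbol V=\boldsymbol v)$ for all $\boldsymbol v$, together with

$$P(\boldsymbol C=\boldsymbol c,\,X\ne x,\,Y_x\in B)=P(\boldsymbol C_x=\boldsymbol c,\,Y_x\in B)-P(\boldsymbol C=\boldsymbol c,\,X=x,\,Y\in B)$$

for $B=G$ and for its complement. These are finitely many nonnegative linear functions on $T$. By part (b), collapse is confined to the closed set $Z\subseteq T$ on which at least one of them vanishes.

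All of them are positive at the model whose variables are independent uniform noise, with no endogenous parents. So $Z$ lies in finitely many proper affine subspaces of the affine hull of $T$, and is null. Now take any model, and let a latent coin switch it to this noise model with probability $\eta>0$. The resulting theory is the corresponding convex combination of the two theories. It lies outside $Z$ and tends to the original theory as $\eta\to0$. So $Z$ is nowhere dense.

Under $\mu_k$, each $\theta_x$ has a density, so part (b) applies almost surely. □

## D.3 Proof of the many-actions theorem

*Proof of Thm. 3. Strategy.* Tilt each action's successes towards or away from $\beta$. If the ranking is determined, the intervals traced by the scores cannot overlap, so we add up their lengths.

(a) Write $m(t)=\min\{t,1-t\}$ and $b_x=Q(\beta\mid X\ne x)$. For any numbers $\kappa_x$ with $|\kappa_x|\le m(t_x)$, the functions

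$$g_x=t_x+\kappa_x(\mathbb 1_\beta-b_x)$$

take values in $[0,1]$ and have the means required by Lem. 1. In the resulting model,

$$\varphi_\beta(x)=Q(X=x,\,Y\in G\mid\beta)+Q(X\ne x\mid\beta)\,\big(t_x+\kappa_x(1-b_x)\big).$$

As $\kappa_x$ varies, this score traces an interval in $[0,1]$ of length

$$\ell_x=2m(t_x)\cdot(1-b_x)\cdot Q(X\ne x\mid\beta).$$

The $\kappa_x$ are chosen separately. If two of the intervals shared more than one point, the two actions could be put in either strict order. A determined ranking therefore gives $\sum_x\ell_x\le1$.

It remains to remove the conditioning on $X\ne x$. For any event $A$,

$$|Q(A\mid X\ne x)-Q(A)|=Q(X=x)\,\big|Q(A\mid X\ne x)-Q(A\mid X=x)\big|\le Q(X=x).$$

So the three factors of $\ell_x$ differ from $2m(\theta_x)$, $1-Q(\beta)$ and $1$ by at most $2Q(X=x)$, $Q(X=x)$ and $Q(X=x\mid\beta)$, respectively. A product of numbers in $[0,1]$ changes by at most the sum of the changes in its factors. Hence

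$$2m(\theta_x)\big(1-Q(\beta)\big)\le\ell_x+3Q(X=x)+Q(X=x\mid\beta).$$

Summed over $x$, the right side is at most $1+3+1=5$. This is (1).

(b) Choose $\gamma>0$ with $1-P^{(k)}(\beta^{(k)}\mid\boldsymbol c)\ge\gamma$ for all large $k$. Let $N_k$ count the actions with $\theta_x\in[\varepsilon,1-\varepsilon]$. For large $k$, collapse implies $N_k\le5/(2\gamma\varepsilon)$ by (1). But $N_k$ is a sum of $k$ independent indicators, with mean at least $\rho k$ and variance at most $k/4$. By Chebyshev's inequality, $\mu_k\big(N_k\le5/(2\gamma\varepsilon)\big)\to0$. □

**Remark 1** (The event measured by $\mu_k$). The proofs do not need this, but collapse of $\varphi_\beta$ in Thm. 3 depends only on the observational law and the $\theta_x$. Every model with these data has its own functions $g_x(\boldsymbol v)=P(Y_x\in G\mid\boldsymbol V=\boldsymbol v)$. They have means $t_x$ and determine the model's scores, so Lem. 1 reproduces those scores within the equivalence class of any other such model. Moreover, every vector in the product of the Manski intervals arises from some model: in the construction of Appendix C, let a unit forced to an untaken action $x$ succeed on an independent coin of bias $t_x$.
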